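# Smoothed Pareto Sets for Multi-Objective Euclidean $k$-Clustering: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto set of a clustering problem with several objectives can be exponentially large, already for $k$-median and $k$-means on the line. We ask whether this persists when Euclidean input points are perturbed by Gaussian noise. Consider any fixed number of objectives among $k$-center, $k$-diameter, $k$-separation, $k$-median, $k$-means and $k$-min sum radii, with centers chosen from the input. Any two objectives use either the same coordinates or independently perturbed ones. We prove that the Pareto set has polynomial size with high probability, uniformly in $k$, with exactly one exception: it can remain exponential if $k$-median and $k$-min sum radii use the same one-dimensional data. We also prove polynomial bounds in expectation for combinations of $k$-means with $k$-median in dimension at least two, and for $k$-means with centroids under arbitrary feature weightings. For the former combinations and fixed $k$, the exact Pareto set can be computed in expected polynomial time.

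## 1 Introduction

When a clustering is judged by several criteria, the complete description of the available trade-offs is the Pareto set. Arutyunova, Eube, Röglin, Schmidt, Sturm and Wargalla [3] study this set for pairs of six standard objectives. Most of their algorithms enumerate the $O(n^2)$ possible values of one objective. For two sum-based objectives this fails: they construct points on a line for which $k$-median and $k$-means have $2^k$ Pareto-optimal clusterings [3, Theorem 48].

That construction uses exponentially different scales, so one may expect a little noise to destroy it. Noise does make Pareto sets small for linear objectives with independent random coefficients. In clustering, however, the noise is in the points. The costs depend on it nonlinearly, and several objectives may share it. This can make a real difference.

**Example 1.** *Take five points $x_1<\dots<x_5$ close to $0,1,2,3,10$ as a single cluster. Moving the center from $x_3$ to $x_4$ raises the median cost by $x_4-x_3$ and lowers the radius by exactly the same amount. No small perturbation changes this identity. With $k$ distant copies we obtain $2^k$ clusterings for which the two objectives have the same sum.*

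We show that, for the six objectives of [3] and the model below, the combination in Example 1 is the only obstruction.

**Objectives** Let $\mathcal P=\{1,\dots,n\}$ with $n\ge2$. A clustering $S$ is a map $\sigma_S\colon\mathcal P\to\mathcal P$ that sends each point to its center. We require that centers are assigned to themselves. Given positions $x_p$, we set
$$\mathsf{med}(S)=\sum_p\|x_p-x_{\sigma_S(p)}\|,\qquad \mathsf{mean}(S)=\sum_p\|x_p-x_{\sigma_S(p)}\|^2 .$$
The radius of a cluster is the largest distance from its center to one of its points. We write $\mathsf{msr}$ for the sum of the radii, $\mathsf{rad}$ for the largest radius, and $\mathsf{diam}$ for the largest distance within a cluster. These five objectives are minimized. The smallest distance between points of different clusters, $\mathsf{sep}$, is maximized.

**Smoothed instances** A *view* assigns a position to every point. An adversary chooses a dimension $d'\le d$ and points $y_p\in[0,1]^{d'}$. Then $x_p$ is obtained by adding independent Gaussian noise of standard deviation $\rho\in(0,1]$ to each coordinate of $y_p$. Different views are perturbed independently.

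Each of the objectives $f_1,\dots,f_m$ is evaluated in one view, and several objectives may share a view. This covers both settings of [3] for Euclidean data: one metric with conflicting objectives, and separate metrics such as geography and income.

Before the noise is drawn, the adversary also fixes an arbitrary family $\mathcal S$ of feasible clusterings and an arbitrary extra objective $f_0\colon\mathcal S\to\mathbb R$. For instance, $\mathcal S$ may consist of all clusterings with $k$ centers, possibly subject to capacity or fairness constraints. By conditioning, $f_0$ may also be an objective in a view of its own.

**Pareto sets** A clustering in $\mathcal S$ is Pareto-optimal if no other one is at least as good in all objectives and better in one. We write $|\mathbb P|$ for the number of distinct cost vectors of Pareto-optimal clusterings. Equal vectors must be counted once, since a cluster of two points can use either point as its center.

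**Related work on Pareto sets** Smoothed analysis is due to Spielman and Teng [14], and Beier and Vöcking [5] first applied it to Pareto sets. Consider one arbitrary and $m$ linear objectives on a subset of $\{0,1\}^n$, with independent coefficients in $[-1,1]$ of density at most $\phi$. Beier, Röglin and Vöcking [4] bound the expected size of the Pareto set by $O(n^2\phi)$ for $m=1$. Röglin and Teng [13] obtain a polynomial bound for every fixed $m$, which Moitra and O'Donnell [10] improve to $O(n^{2m}\phi^{m(m+1)/2})$.

Brunsch and Röglin [7] prove $O(n^{2m}\phi^m)$ for quasiconcave densities. They also treat polynomial objectives in which each monomial has its own independent weight. These theorems do not apply to our model, where $\Theta(n^2)$ distances are determined by $O(nd)$ random numbers and may enter several objectives.

**Related work on multi-objective clustering** Worst-case approximations of Pareto sets are given by Alamdari and Shmoys [1] and in [3], in the sense of Papadimitriou and Yannakakis [12]. Chakrabarty, Conroy and Sarkar [8] study common centers for several metrics, with a separate assignment in each metric. Our perturbation model is the one in which Arthur, Manthey and Röglin [2] bound the running time of the $k$-means method. We know of no earlier bound on the number of Pareto-optimal clusterings in this model that improves on the worst case.

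## 2 Results

Table 1 summarizes the results for two objectives. Pairs involving $\mathsf{rad}$, $\mathsf{diam}$ or $\mathsf{sep}$ are omitted, since they always satisfy $|\mathbb P|\le n^2$. The proofs are in the supplementary material.

Table 1: Smoothed size of the Pareto set. "E" means polynomial in expectation and "P" means polynomial with high probability. A starred entry becomes "P" if all its $\mathsf{med}$ objectives are one-dimensional.

| | same view, dimension 1 | same view, dimension $\ge2$ | different views |
|---|---|---|---|
| mean, mean | trivial | trivial | E |
| med, med | trivial | trivial | E* |
| med, mean | E | E | E |
| mean, msr | P | P | E |
| med, msr | **exponential** | P | E* |

### 2.1 Combinations of all six objectives

**Theorem 2.** *Let $f_1,\dots,f_m\in\{\mathsf{rad},\mathsf{diam},\mathsf{sep},\mathsf{med},\mathsf{mean},\mathsf{msr}\}$, each evaluated in some view.*

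1. *Suppose that no one-dimensional view carries both $\mathsf{med}$ and $\mathsf{msr}$. Then for all choices of the adversary and all $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$|\mathbb P|\le\Big(\frac{mnd}{\rho\eta}\Big)^{O(m)} .$$
2. *Otherwise, for $n=5k$ and $\rho=n^{-3}$ there are unperturbed points such that the family of all clusterings with $k$ centers has $|\mathbb P|\ge2^k$ with probability $1-o(1)$.*

The constant in the exponent is absolute, but large, and we have not optimized it. The linear dependence on $m$ is necessary.

**Observation 3.** *For fixed $m\ge2$ and infinitely many $n$, there are instances with $m$ objectives of type $\mathsf{mean}$ in one-dimensional views, $k=2$ and $\rho=n^{-3}$, for which $|\mathbb P|\ge(n/(3m))^{m-1}$ with probability $1-o(1)$.*

**Techniques** Only polynomially many Pareto-optimal clusterings can be far from being dominated, because these occupy different cells of a grid. Suppose instead that $T$ nearly dominates $S$. We find a point that has at most one incident assignment in each of them and is attached differently.

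Moving this point translates all clusterings that attach it like $S$ by a common cost vector. The Pareto set of that subfamily therefore stays the same. If the move favors $T$ in all objectives at once, near-domination without domination is unlikely. The expected number of nearly dominated Pareto optima is then at most half of the largest expected size of the Pareto set of a subfamily, and this inequality can be solved.

Splitting solutions by one variable and deferring its randomness comes from [4], and grids in objective space are used in [10, 12]. Our argument adds the self-bounding inequality and the geometric moves.

### 2.2 Combinations of $k$-median and $k$-means

**Theorem 4.** *Let $f_1,\dots,f_m\in\{\mathsf{med},\mathsf{mean}\}$, where each $\mathsf{med}$ objective uses a view of dimension at least two. Let $f_0$ be either an arbitrary fixed objective or $\mathsf{med}$ in a one-dimensional view, which other objectives may share. Then for every $\mathcal S$,*
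$$\mathbb E|\mathbb P|\le(100\,mnd/\rho)^{25m}.$$

The second choice of $f_0$ includes the setting of the exponential lower bound in [3].

**Techniques** Suppose a point is assigned to $a$ in $S$ and to $b$ in $T$. By convexity, moving it in the direction $x_b-x_a$ favors $T$ for distances and squared distances simultaneously. The gain is proportional to $\|x_a-x_b\|$, which is just enough to control the expectation.

### 2.3 $k$-means with centroids

In practice the centers for $k$-means are centroids, an extension left open in [3]. Here we can also allow metrics that overlap partially. Take one view in $\mathbb R^d$ and nonzero weight vectors $w_1,\dots,w_m\in\mathbb R^d_{\ge0}$. For a partition $S$ whose parts $C$ have centroids $\mu_C$, let
$$f_t(S)=\sum_{C\in S}\sum_{p\in C}\sum_{i=1}^d w_{t,i}\,(x_{p,i}-\mu_{C,i})^2 .$$

**Theorem 5.** *For all fixed weights, every fixed family $\mathcal S$ of partitions into exactly $k$ nonempty parts, and every fixed $f_0$,*
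$$\mathbb E|\mathbb P|\le\Lambda:=2\,(7m^3n^6d/\rho^2)^m .$$

**Techniques** We move two points of one cluster of $S$ in opposite directions, which preserves all centroids of $S$. Relative to $S$, the cost of a partition that separates the two points is a concave quadratic in the displacement.

## 3 Applications

**Corollary 6.** *Fix $m$. In the setting of Theorem 4, suppose that $f_0$ is absent, is a one-dimensional $\mathsf{med}$ objective, or is $\mathsf{med}$ or $\mathsf{mean}$ in an arbitrary fixed metric. Then the exact Pareto set of all clusterings with $k$ centers can be computed in expected time $n^k(nd/\rho)^{O(m)}$ on a real RAM.*

*Proof.* We follow Nemhauser and Ullmann [11]. For each set of $k$ centers, insert the other points in a fixed order and maintain one assignment for each Pareto-optimal cost vector. An insertion extends every stored assignment in $k$ ways and discards dominated and repeated vectors. This is correct because the costs are additive.

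Filtering $\ell$ vectors takes time $O(\ell\log^m\ell)$ [9], and $\log \ell=O(n\log n)$. Each stored list is the Pareto set of a subinstance fixed before the perturbation, so Theorem 4 bounds its expected size. Finally, filter the union of the lists. $\square$

The next corollary is in the spirit of the gap theorems of Beier and Vöcking [6].

**Corollary 7.** *In the setting of Theorem 5 without $f_0$, let $\eta\in(0,1)$. There is an $\varepsilon'\ge(\rho\eta/(mnd))^{O(m)}$ such that, with probability at least $1-\eta$, every $(1+\varepsilon')$-approximate Pareto set contains all Pareto-optimal partitions.*

We do not give an efficient exact algorithm for unbounded $k$. We also leave open whether Theorem 2(1) always holds in expectation, and whether it extends to $k$-median with centers in the ambient space.

# Supplementary Material

## A Theoretical Part: General Tools

### A.1 A self-bounding inequality

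Let $\mathcal S$ be a finite set with random cost vectors $f(S)$. All coordinates are minimized, and vectors are compared coordinatewise. Call $S$ *minimal in* $\mathcal T\subseteq\mathcal S$ if $S\in\mathcal T$ and no $T\in\mathcal T\setminus\{S\}$ has $f(T)\le f(S)$. Let $N(\mathcal T)$ be the number of minimal elements. If the cost vectors are distinct, then $N(\mathcal S)=|\mathbb P|$.

As in [7], a fixed objective $f_0$ may be made injective by breaking its ties in a fixed order. This does not decrease $|\mathbb P|$, since the first solution with a given Pareto-optimal cost vector remains Pareto-optimal.

**Definition 8.** *A* probe *consists of fixed disjoint sets $A,B\subseteq\mathcal S$, a random variable $Y$, and vectors $0\le e\le e'$ determined by $Y$. It* catches *$S\in A$ in $\mathcal T$ if some $T\in B\cap\mathcal T$ has $f(T)\le f(S)+e'$, but none has $f(T)\le f(S)+e$. The probe has* error $\gamma$ *if*

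- *(P1) $f(S)-f(S')$ is determined by $Y$ for all $S,S'\in A$, and*
- *(P2) $\Pr[\text{it catches $S$ in }\mathcal T\mid Y]\le\gamma$ for all $S\in A$ and all fixed $\mathcal T$.*

**Lemma 9.** *Consider $K$ probes of error $\gamma$. Let $U(\mathcal T)$ count the minimal elements of $\mathcal T$ that no probe catches in $\mathcal T$, and let $N^*=\max_{\mathcal T\subseteq\mathcal S}\mathbb E N(\mathcal T)$. Then $\mathbb E[N(\mathcal T)-U(\mathcal T)]\le K\gamma N^*$ for every $\mathcal T$. In particular, if $K\gamma\le1/2$, then*
$$N^*\le2\max_{\mathcal T\subseteq\mathcal S}\mathbb E\,U(\mathcal T).$$

*Proof.* Fix a probe. If $S\in A$ is minimal in $\mathcal T$, then it is minimal in $\mathcal T\cap A$. By (P1), the latter event is determined by $Y$. Hence (P2) gives
$$\Pr[S\text{ is minimal in $\mathcal T$ and caught}]\le\gamma\Pr[S\text{ is minimal in }\mathcal T\cap A].$$
The sum over $S\in \mathcal T\cap A$ is at most $\gamma N^*$. Summing over the probes proves the first claim. The second follows by choosing a $\mathcal T$ that attains $N^*$, which is finite. $\square$

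**Lemma 10.** *Let $e=0$ and let $f$ be a function of independent variables $X$ and $Y$. Suppose that for each value of $Y$ there is a measurable map $\Phi$ such that*

- *$\Phi(X)$ and $X$ have total variation distance at most $\alpha$, and*
- *with probability at least $1-\beta$ over $X$, replacing $X$ by $\Phi(X)$ lowers $f(T)-f(S)$ by at least $e'$ for all $S\in A$ and $T\in B$.*

*Then (P2) holds with $\gamma=\alpha+\beta$.*

*Proof.* Fix $Y$, $S$ and $\mathcal T$. Let $E\subseteq E'$ be the sets of values of $X$ for which some $T\in B\cap\mathcal T$ satisfies $f(T)\le f(S)$ and $f(T)\le f(S)+e'$, respectively. Then
$$\Pr[X\in E']\le\Pr[\Phi(X)\in E]+\beta\le\Pr[X\in E]+\alpha+\beta .$$
The probe catches $S$ exactly on $E'\setminus E$. $\square$

We use three standard facts about total variation distance.

- It is subadditive over independent coordinates.
- A unimodal density bounded by $\phi$ is within distance $\phi|s|$ of its translate by $s$.
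- Multiplying the standard deviation of a one-dimensional Gaussian by $1\pm\lambda$ moves it by at most $\lambda$. Indeed, the wider density is everywhere at least $1-\lambda$ times the narrower one.

### A.2 Comparing two clusterings

Let $F_S$ be the graph on $\mathcal P$ with an edge $\{p,\sigma_S(p)\}$ for every non-center $p$. It is a forest of stars, and it determines all six objectives. If $p$ has degree at most one in a graph $H$, let $H(p)$ be its neighbor, with $H(p)=p$ if it is isolated.

A *pivot* of $S$ and $T$ is a point $p$ that has degree at most one in both $F_S$ and $F_T$ and satisfies $F_S(p)\ne F_T(p)$.

**Lemma 11.** *Any two clusterings $S,T$ have at least $|F_S\triangle F_T|/4$ pivots.*

*Proof.* Call a point *changed* if its neighborhoods in $F_S$ and $F_T$ differ. Let $L_S$ be the set of non-centers $v$ of $S$ such that both $v$ and $\sigma_S(v)$ are changed, and define $L_T$ likewise. Each edge of $F_S\setminus F_T$ contributes its non-center end to $L_S$, and symmetrically for $T$. Thus $|F_S\triangle F_T|\le|L_S|+|L_T|$.

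Suppose that $v\in L_S$ is not a pivot. Then $v$ has degree at least two in $F_T$, so it is a center of $T$ with at least two other points assigned to it. Each such point $w$ is changed. Otherwise $w$ would be adjacent to $v$ in $F_S$, so $w=\sigma_S(v)$, which is changed. Hence $w\in L_T$.

Different centers $v$ yield different points $w$. If $\pi$ is the number of pivots, we obtain $|L_T|\ge2(|L_S|-\pi)$ and, by symmetry, $|L_S|\ge2(|L_T|-\pi)$. Adding these gives $|L_S|+|L_T|\le4\pi$. $\square$

## B Theoretical Part: Pareto Sets for All Six Objectives

In Sections B.1–B.3 we assume that no one-dimensional view carries both $\mathsf{med}$ and $\mathsf{msr}$. Let
$$M=\lceil100\,mnd/(\rho\eta)\rceil,\qquad\theta=M^{-12},\qquad\omega_j=\theta^{7+6j}\quad(j=0,1,2,3).$$

### B.1 Fixing the order of the distances

A configuration of the points is *generic* if the following hold in every view.

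- (G1) All points have norm at most $M/2$.
- (G2) All distances are at least $\theta$. Moreover, $|iD-jD'|\ge\theta$ whenever $D,D'$ are the distances of two different pairs and $i,j\in\{1,2\}$.
- (G3) If the dimension is at least two, every point has distance at least $\theta$ from the line through any two others.

**Lemma 12.** *The perturbed configuration is generic with probability at least $1-\eta/2$.*

*Proof.* Since $\mathbb E\|x_p\|^2\le2d$, condition (G1) fails with probability at most $8mnd/M^2\le1/M$.

There are at most $2mn^4$ conditions in (G2). If (G1) holds, a violation implies $|\,\|x_p-x_q\|-r|<\theta$ for some $r\in[0,2M]$ that does not depend on $x_p$. This confines $\|x_p-x_q\|^2$ to an interval of length $8M\theta$. Given all other coordinates, it confines the first coordinate of $x_p$ to a set of measure at most $2\sqrt{8M\theta}$. This has probability at most $3\sqrt{M\theta}/\rho$, and the union bound gives at most $1/M$.

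For (G3), consider one coordinate of the point orthogonal to the line. The total failure probability is at most $mn^3\theta/\rho\le1/M$. Finally, $3/M\le\eta/2$. $\square$

A *box* specifies for every coordinate an interval of the grid $\omega_j\mathbb Z$. The *level* $j$ may depend on the view. The grids are nested because $M$ is an integer.

We first reveal the box with all views at level $0$. Assume that it contains a generic configuration, and fix one such configuration $\bar x$ depending only on the box. Conditioned on this box or on any sub-box, the coordinates are independent and have unimodal densities. At level $j$ these densities are at most $2/\omega_j$, because their logarithmic derivatives have absolute value at most $M/\rho^2\le M^3$.

Let $\Omega$ be the convex set of configurations in which every point is within $\theta^6$ of its position in $\bar x$. It contains the box. By (G2), the order of the distances in each view is constant on $\Omega$, and so is the order of the points in a one-dimensional view. All distances on $\Omega$ lie in $[\theta/2,2M]$.

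Make $f_0$ injective. Among clusterings with the same graph, keep only the one with the smallest $f_0$, as it dominates the others. We then divide $\mathcal S$ in two ways.

First, on $\Omega$ the value of a $\mathsf{rad}$, $\mathsf{diam}$ or $\mathsf{sep}$ objective of a clustering is the distance of a fixed pair, or a trivial constant. Grouping by these pairs gives at most $n^{2m}$ groups.

Second, at most $n^{32}$ graphs differ from a given graph in at most 16 edges, counting the graph itself. A greedy coloring with $n^{32}$ colors therefore ensures that distinct clusterings of the same color satisfy $|F_S\triangle F_T|>16$. By Lemma 11, they have at least five pivots.

Altogether we obtain at most $n^{2m+32}$ *classes*. A Pareto-optimal clustering is minimal in its class with respect to $f_0$ and the objectives of type $\mathsf{mean}$, $\mathsf{med}$ and $\mathsf{msr}$. From now on $\mathcal S$ is a single class and only these objectives are present, without repetitions.

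### B.2 Finding a move

We will remove the objectives one at a time, within each view in the order $\mathsf{mean}$, $\mathsf{med}$, $\mathsf{msr}$. Let $f_t$ be the next objective to be removed, and let $V$ be its view.

A *move* consists of a set $I$ of at most two points, a vector $u$ with $\|u\|\le3$ supported on their coordinates in $V$, and disjoint sets $A,B\subseteq\mathcal S$. We require the following on $\Omega$, for every remaining objective $f_s$ of $V$.

- (M1) For $S,S'\in A$, the difference $f_s(S)-f_s(S')$ does not depend on the positions of the points in $I$.
- (M2) For $S\in A$ and $T\in B$, the derivative of $f_s(T)-f_s(S)$ along $u$ is at most $0$. For $s=t$ it is at most $-\theta^4$.

**Lemma 13.** *There is a set of at most $n^{10}$ moves with the following property. Whenever $f_t(S)$ and $f_t(T)$ are different functions on $\Omega$, one of the moves has $S\in A$ and $T\in B$.*

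*Proof.* Let $R_S\subseteq F_S$ be the matching that consists of the longest edge, in $V$, of each nontrivial star. It is constant on $\Omega$, and $\mathsf{msr}(S)$ is its total length. We construct a move for given $S$ and $T$.

Whenever $I$ consists of pivots, $A$ will be the set of clusterings whose graphs $F$ and $R$ have the same neighborhoods at $I$ as $F_S$ and $R_S$. The set $B$ is defined in the same way from $T$. Then $A$ and $B$ are disjoint and (M1) holds. It suffices to check (M2) for $S$ and $T$ themselves.

**Case 1: $V$ has dimension at least two.** For a point $p$, let $\nu_a$ be the unit vector in direction $\bar x_p-\bar x_a$, and let $\nu_p=0$. Given $a\ne b$, move $p$ along $u=\nu_a-\nu_b$.

At $\bar x$, the distance from $p$ to $a$ increases at rate $1-\langle\nu_a,\nu_b\rangle$ if $a\ne p$. The distance from $p$ to $b$ decreases at the same rate if $b\ne p$. This rate is $1$ if $p\in\{a,b\}$. Otherwise, by (G1) and (G3), the angle between $\nu_a$ and $\nu_b$ has sine at least $\theta/M$, so the rate is at least $\theta^2/(2M^2)$.

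On $\Omega$, the gradients of these distances differ from $\nu_a$ and $\nu_b$ by at most $4\theta^5$. The rates thus remain at least $\theta^3$, and those of the squared distances at least $\theta^4$.

If $f_t$ is $\mathsf{mean}$ or $\mathsf{med}$, take a pivot $p$ with $a=F_S(p)$ and $b=F_T(p)$. No edge of $F_S$ gets shorter and no edge of $F_T$ gets longer. At least one of $a,b$ differs from $p$, so (M2) holds.

If $f_t=\mathsf{msr}$, it is the only remaining objective of $V$. Choose $p$ with $a=R_S(p)\ne R_T(p)=b$. Let $A$ and $B$ consist of the clusterings with $R(p)=a$ and $R(p)=b$, respectively. The same direction satisfies (M1) and (M2).

**Case 2: $V$ has dimension one and $f_t\ne\mathsf{mean}$.** By our assumption, $f_t$ is the only remaining objective of $V$. On $\Omega$ it is a linear form with integer coefficients in $[-n,n]$. Choose a point $p$ whose coefficients for $S$ and $T$ differ. Let $A$ and $B$ consist of the clusterings with these respective coefficients at $p$, and take $u=\pm1$ with the appropriate sign.

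**Case 3: $V$ has dimension one and $f_t=\mathsf{mean}$.** For a pivot $p$ with $a=F_S(p)$ and $b=F_T(p)$,
$$\alpha_p:=\frac{\partial}{\partial x_p}\big(\mathsf{mean}(T)-\mathsf{mean}(S)\big)=2(x_a-x_b).$$
This also holds if $p\in\{a,b\}$. On $\Omega$, the sign of $\alpha_p$ is constant and $|\alpha_p|\ge\theta$.

The corresponding derivative for $\mathsf{med}$ is $\operatorname{sgn}(x_p-x_b)-\operatorname{sgn}(x_p-x_a)$. It is zero or has the sign of $\alpha_p$. So if $V$ does not carry $\mathsf{msr}$, we move any pivot $p$ along $-\operatorname{sgn}\alpha_p$.

Now suppose that $V$ carries $\mathsf{msr}$, and hence not $\mathsf{med}$. Let $\beta_p\in\{0,\pm1,\pm2\}$ be the coefficient of $x_p$ in $\mathsf{msr}(T)-\mathsf{msr}(S)$. If some pivot has $\beta_p=0$, we move it as before.

Otherwise, every pivot $p$ is matched in $R_S$ or $R_T$ to a point of its pair $\{F_S(p),F_T(p)\}$. At most four pivots can therefore have the same pair. As there are five pivots, two of them, $p$ and $q$, have different pairs. By (G2), $|\alpha_p\beta_q-\alpha_q\beta_p|\ge2\theta$ at $\bar x$, and this expression changes by at most $16\theta^6$ on $\Omega$. Move $(x_p,x_q)$ along $u=\pm(\beta_q,-\beta_p)$. The $\mathsf{msr}$ difference stays constant, and for the right sign the $\mathsf{mean}$ difference falls at rate at least $\theta$.

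It remains to count the moves. A move built from pivots is determined by two possibly equal points and their neighborhoods in four graphs. Since $R\subseteq F$, there are at most $2^4n^6\le n^{10}$ choices. The other two constructions give at most $n^3$ and $n(2n+1)^2$ moves. For a given $f_t$, only one of these three kinds occurs. $\square$

### B.3 Removing one objective

Let $O$ be the set of remaining objectives, including $f_0$. Write $N_O(\mathcal T)$ for the number of minimal elements with respect to $O$.

**Lemma 14.** *Let $Q$ be a sub-box in which $V$ has level $j\le2$. Then*
$$\max_{\mathcal T}\mathbb E[N_O(\mathcal T)\mid Q]\le M^{292}\max_{Q',\,\mathcal T'}\mathbb E[N_{O\setminus\{f_t\}}(\mathcal T')\mid Q'],$$
*where $Q'$ ranges over the boxes obtained from $Q$ by refining $V$ to level $j+1$.*

*Proof.* Condition on $Q$, and let $\lambda=\theta\omega_j$ and $\varepsilon=\theta^4\lambda$. Each move from Lemma 13 gives a probe. Let $X$ consist of the coordinates of $I$ in $V$, and let $Y$ consist of all other coordinates. Set $e=0$, and let $e'$ be $\varepsilon$ in coordinate $t$ and zero elsewhere. Property (P1) follows from (M1).

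The map $\Phi(X)=X+\lambda u$ keeps the configuration in $\Omega$. By (M2), it lowers $f(T)-f(S)$ by at least $e'$. Its total variation distance is at most $2d\cdot3\lambda\cdot2/\omega_j=12d\theta$. By Lemma 10 the probes have error $12d\theta$. Since $12d\theta n^{10}\le1/2$, Lemma 9 applies.

Let $S$ be minimal and uncaught in $\mathcal T$. Then no other $T\in\mathcal T$ satisfies $f(T)\le f(S)+e'$. Indeed, if $f_t(T)$ and $f_t(S)$ were the same function, this would contradict minimality. Otherwise a probe would catch $S$.

Now reveal $Q'$ and fix a reference configuration in it. Since $\omega_{j+1}=\theta\varepsilon$, each value $f_t(T)$ differs from its reference value by at most $8nM\sqrt d\,\omega_{j+1}\le\varepsilon/3$. Group $\mathcal T$ by the reference values, using intervals of length $\varepsilon/3$. There are at most $12nM^2/\varepsilon+1$ groups, and they are fixed given $Q'$.

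Within a group, the values of $f_t$ differ by at most $\varepsilon$. By the property just shown, $S$ is minimal in its group with respect to $O\setminus\{f_t\}$. Thus $\mathbb E[U(\mathcal T)\mid Q]$ is at most the number of groups times the maximum on the right-hand side of the lemma. As $\varepsilon\ge\theta^{24}=M^{-288}$, twice the number of groups is at most $M^{292}$. $\square$

*Proof of Theorem 2(1).* Apply Lemma 14 at most $m$ times. Each view has at most three objectives, so the available levels suffice. At the end only $f_0$ remains, and every family has at most one minimal element.

Summing over the classes gives $\mathbb E[\,|\mathbb P|\mid Q]\le n^{2m+32}M^{292m}$ for every level-$0$ box $Q$ that contains a generic configuration. By Lemma 12 and Markov's inequality, $|\mathbb P|$ exceeds $2/\eta$ times this bound with probability at most $\eta$. $\square$

### B.4 Lower bounds

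*Proof of Theorem 2(2).* Adding objectives cannot decrease $|\mathbb P|$, so consider only $\mathsf{med}$ and $\mathsf{msr}$ on one line. Measure lengths in units of $1/(40k^2)$. For $j=0,\dots,k-1$, place a group of five points at $40kj+\{0,1,2,3,10\}$. With probability $1-o(1)$, every point is perturbed by at most $1/20$ of a unit. Assume this.

If a group forms a cluster, its five possible centers contribute $26,22,20,20,44$ to $\mathsf{med}+\mathsf{msr}$, each up to an error of $1/2$. For the third and the fourth point the contributions are exactly equal, namely $2x_5+x_4-x_1-x_2-x_3$.

An assignment between different groups costs at least $40k-11>21k$. Hence the minimizers of $\mathsf{med}+\mathsf{msr}$ are the $2^k$ clusterings in which every group is a cluster centered at its third or fourth point. They are all Pareto-optimal. Their $\mathsf{med}$ costs differ by nonzero linear forms, and so are distinct almost surely. $\square$

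*Proof of Observation 3.* Write the positions in the $m$ views as one vector in $[0,1]^m$. Put $(m-1)s+1$ points at each of $\mathbf 0$ and $\mathbf 1$. For each $t<m$, add $s$ points whose coordinate $t$ is $0$, whose coordinate $m$ is $1$, and whose other coordinates are $1/2$. Then $n=3(m-1)s+2$. Each added point has squared distance $D=1+(m-2)/4\le m$ from both corners.

Before the perturbation, a clustering with no center at one of the corners has $\sum_tf_t>(m-1)sD$. With centers at both corners, the minimum sum is $(m-1)sD$, and it is attained for every assignment of the added points. The numbers of points of each type assigned to $\mathbf 1$ give $(s+1)^{m-1}$ different cost vectors of minimum sum. All unperturbed costs are multiples of $1/4$.

With probability $1-o(1)$, all coordinates move by at most $1/(100n)$, so all costs change by less than $1/8$. Let $S$ be one of the minimizers above, and let $T$ be Pareto-optimal after the perturbation with $f(T)\le f(S)$. The same inequality then holds for the unperturbed costs. Since $S$ has minimum sum, the unperturbed vectors are equal. Different unperturbed vectors remain different, so $|\mathbb P|\ge(s+1)^{m-1}\ge(n/(3m))^{m-1}$. $\square$

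## C Theoretical Part: Bounds in Expectation

### C.1 Combinations of $k$-median and $k$-means

*Proof of Theorem 4.* Let $M=100mnd/\rho$, $\lambda=M^{-5}$ and $r=M^{-4}$. There are at most $2m$ views. Remove repeated objectives, and keep one clustering with the smallest $f_0$ for each graph.

For a pivot $p$ of $S$ and $T$, with $a=F_S(p)$ and $b=F_T(p)$, the difference $f_t(T)-f_t(S)$ is a term independent of $x_p$ plus
$$h(x_p)=\|x_p-x_b\|^z-\|x_p-x_a\|^z .$$
Here $z=1$ for $\mathsf{med}$ and $z=2$ for $\mathsf{mean}$. For $t\ge1$, the level sets of $h$ have measure zero. By Lemma 11, the cost vectors are therefore distinct almost surely.

Let $\mathcal E$ be the event that all points have norm at most $M/2$ in all views. By Gaussian concentration, a given point violates this in a given view with probability at most $e^{-M^2/32}\le M^{-4}$. In particular, $\Pr[\neg\mathcal E]\le 2mn\,e^{-M^2/32}\le n^{-n}$.

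*The probes.* For each triple $(p,a,b)$ with $a\ne b$, let $A$ and $B$ consist of the clusterings in which $p$ has degree at most one and $F(p)=a$ or $F(p)=b$, respectively. Let $X$ be the coordinates of $p$ in all views, and let $Y$ be the rest. Then (P1) holds. We set $e=0$ and $e'_0=0$.

If a point other than $p$ has norm above $M/2$ in some view, we set $e'=0$, so that nothing is caught. Otherwise we define $e'$ and a map $\Phi$ view by view, as follows.

**Case 1: $p\notin\{a,b\}$.** Let $\delta=\|x_a-x_b\|$, $u=(x_a-x_b)/\delta$ and $\Phi(x_p)=x_p-\lambda u$. With $\Psi(s)=\|x_p-x_a+su\|^z$ we have
$$h(x_p+su)=\Psi(s+\delta)-\Psi(s).$$
Since $\Psi$ is convex, $\Phi$ does not increase $h$. This is all that is needed for a one-dimensional $f_0=\mathsf{med}$.

For $z=2$, the decrease is $2\lambda\delta$. For $z=1$ in dimension at least two, suppose that $\|x_p\|\le M/2$ and that $x_p$ has distance $r_p\ge r$ from the line through $x_a$ and $x_b$. Then $\Psi''=r_p^2/\Psi^3\ge r^2/(2M)^3$ on $[-\lambda,\delta]$. The decrease is
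$$\int_{-\lambda}^0\int_0^\delta\Psi''(s+s')\,ds'\,ds\ge M^{-17}\delta .$$
We set $e'_t=M^{-17}\delta$ for $t\ge1$, with $\delta$ measured in the view of $f_t$.

**Case 2: $p\in\{a,b\}$.** If $a=p$, let $\Phi(x_p)=x_b+(1-\lambda)(x_p-x_b)$. If $b=p$, let $\Phi(x_p)=x_a+(1+\lambda)(x_p-x_a)$. Again $h$ does not increase. If $x_p$ has distance at least $r$ from the fixed point of $\Phi$, then $h$ falls by at least $\lambda r^2=M^{-13}$. We set $e'_t=M^{-13}$ for $t\ge1$.

In both cases, the conditions on $x_p$ fail in some view with probability at most $2m(M^{-4}+r/\rho)\le M^{-3}$. In each view, $\Phi$ moves the mean of $x_p$ by at most $\lambda M$ and multiplies its standard deviation by $1$ or $1\pm\lambda$. The total variation distance is at most $2m(\lambda M/\rho+d\lambda)\le M^{-3}$. By Lemma 10, the at most $n^3$ probes have error $2M^{-3}$, so Lemma 9 applies.

*Uncaught clusterings.* Let $\delta_t$ be the smallest distance in the view of $f_t$. On $\mathcal E$, every probe has $e'_t\ge\varepsilon_t:=M^{-17}\delta_t$. Divide the range $[0,nM^2]$ of each $f_t$, $t\ge1$, into intervals of length $\varepsilon_t$.

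If two minimal clusterings $S,T$ lie in the same cell of this grid and $f_0(T)\le f_0(S)$, then the probe of any of their pivots catches $S$. Hence on $\mathcal E$,
$$U(\mathcal T)\le\prod_{t\ge1}\big(nM^2/\varepsilon_t+1\big)\le\prod_{t\ge1}M^{20}/\delta_t .$$
We also always have $U(\mathcal T)\le|\mathcal S|\le n^n$.

Consider a view with smallest distance $\delta$ that carries $j\in\{1,2\}$ of the objectives $f_1,\dots,f_m$. Its dimension is at least $j$, so $\Pr[\delta\le s]\le n^2(s/\rho)^j\le M^2s^j$. Its factor $Z=(M^{20}/\delta)^j$ therefore satisfies $\Pr[Z>v]\le M^{20j+2}/v$. Integrating gives
$$\mathbb E\min\{Z,n^n\}\le1+M^{20j+2}\,n\ln n\le M^{24j}.$$

On $\mathcal E$ all factors are at least one, so $U(\mathcal T)$ is at most the product of the truncated factors. These are independent. Thus $\mathbb E\,U(\mathcal T)\le M^{24m}+1$, where the last term accounts for $\neg\mathcal E$. Lemma 9 gives $\mathbb E|\mathbb P|\le M^{25m}$. $\square$

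### C.2 $k$-means with centroids

*Proof of Theorem 5.* Make $f_0$ injective and scale each $w_t$ so that its largest entry is $1$. We use the identity
$$f_s(S)=\sum_iw_{s,i}\Big(\sum_px_{p,i}^2-\sum_{C\in S}\frac1{|C|}\Big(\sum_{p\in C}x_{p,i}\Big)^2\Big).\tag{1}$$
For $\varepsilon>0$, let $e^t$ be the vector with $\varepsilon$ in coordinates $1,\dots,t$ and zero elsewhere.

For each $t\in\{1,\dots,m\}$ and each pair $\{p,q\}$, we define a probe with $e=e^{t-1}$ and $e'=e^t$. Let $A$ consist of the partitions that keep $p$ and $q$ together, and let $B$ consist of those that separate them. Choose $i$ with $w_{t,i}=1$, and let $X=(x_{p,i}-x_{q,i})/2$. Let $Y$ consist of $x_{p,i}+x_{q,i}$ and all other coordinates. Then $X$ is independent of $Y$ and has density at most $1/\rho$.

For $S\in A$, the cluster sums in (1) are determined by $Y$, which gives (P1). Suppose $T\in B$ has $p\in C$ and $q\in C'$. Then (1) gives
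$$f_s(T)-f_s(S)=c_{T,s}-w_{s,i}\,\kappa_T\,(X-\xi_T)^2,\qquad\kappa_T=\frac1{|C|}+\frac1{|C'|}\ge\frac4n .$$
For fixed $S$, the numbers $c_{T,s}$ and $\xi_T$ are determined by $Y$, and $\xi_T$ does not depend on $s$.

Fix $Y$, $S$ and $\mathcal T$, and let $r=\sqrt{\varepsilon n}/2$. Suppose that $S$ is caught at $X=\xi$, with a witness $T$ such that $\xi\ge\xi_T$. Passing to any $X\ge\xi+r$ increases none of the differences and lowers the $t$-th by at least $\kappa_Tr^2\ge\varepsilon$. Then $f(T)\le f(S)+e^{t-1}$, so $S$ is not caught at $X$.

All such values $\xi$ therefore lie in one interval of length $r$. The same holds for the values with a witness satisfying $\xi\le\xi_T$. Hence the probe has error $\gamma=\sqrt{\varepsilon n}/\rho$. There are $K\le mn^2/2$ probes, so $K\gamma\le1/2$ for $\varepsilon=\rho^2/(m^2n^5)$.

We claim that every minimal and uncaught $S\in\mathcal T$ satisfies
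$$f(T)\not\le f(S)+e^m\quad\text{for all }T\in\mathcal T\setminus\{S\}.\tag{2}$$
Otherwise, take the least $t$ for which some $T\in\mathcal T\setminus\{S\}$ has $f(T)\le f(S)+e^t$. Minimality gives $t\ge1$. Since $S\ne T$ have the same number of parts, $T$ separates a pair that $S$ keeps together. The probe for $t$ and this pair catches $S$, a contradiction.

All of $f_1,\dots,f_m$ lie in $[0,L]$, where $L=\sum_p\|x_p\|^2$. By (2), each cell of the grid of width $\varepsilon$ contains at most one minimal uncaught partition. Thus $U(\mathcal T)\le(L/\varepsilon+1)^m$.

Minkowski's inequality gives $(\mathbb EL^m)^{1/m}\le nd(1+\sqrt{2m})^2\le6mnd$. By Lemma 9,
$$\mathbb E|\mathbb P|\le N^*\le2(6mnd/\varepsilon+1)^m\le\Lambda.\qquad\square$$

*Proof of Corollary 7.* Take $f_0=0$. The $f_1$ costs of two distinct partitions differ by a nonzero polynomial, so almost surely the minimal partitions are exactly the Pareto-optimal ones. The proof of $N^*\le\Lambda$ did not use that $f_0$ is injective.

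Now use the same probes with $\varepsilon=(\eta\rho)^2/(m^2\Lambda^2n^5)$. By the first part of Lemma 9, the expected number of caught Pareto-optimal partitions is at most $K\gamma\Lambda\le\eta/2$. Moreover, $\mathbb EL\le2nd$. So with probability at least $1-\eta$, we have $L\le4nd/\eta$ and every Pareto-optimal $S$ satisfies (2) with $\mathcal T=\mathcal S$.

Let $\varepsilon'=\varepsilon\eta/(4nd)$. On this event, $f(T)\le(1+\varepsilon')f(S)$ implies $f(T)\le f(S)+e^m$, and hence $T=S$. Every $(1+\varepsilon')$-approximate Pareto set must therefore contain $S$. $\square$
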